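# How Many Short Walks Reconstruct a Neighborhood? Exact Exponents for Local Samplers With and Without Shortest-Path Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A walk-based graph Transformer represents a node by $k$ independent walks of length $\ell$. How large must $k$ be for these walks to determine the node's radius-$r$ neighborhood? We answer this question, in the worst case, for the best sampler that learns the graph only as it walks. Consider graphs with at most $n$ nodes and a fixed degree bound $d\ge3$. Let $r=C\log_{d-1}n$ and $\ell=n^\alpha$, for constants $0<\alpha<\min(1,C)$. The optimal number of walks is $n^{\kappa+o(1)}$, where

$$\kappa=\min_{J=0,1,2,\dots}\big\{J(1-\alpha)+\max(0,\,C-\alpha-J\lambda)\big\}.$$

Here $\lambda=1$ if the sampler may consult shortest-path distances to the root, and $\lambda=\alpha$ if these distances are supplied only after sampling. We also give trees with $O(r)$ nodes that require $2^{\Omega(r)}$ locally sampled walks of length $O(r)$. The polynomial guarantee stated by Tang and Chen therefore fails, and no local sampler restores it.

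## 1 Introduction

Random walks turn a graph into sequences that a Transformer can read. The RWPT model of Tang and Chen [1] represents a root node by $k$ independent node2vec walks [2] of length $\ell$. It then tags each sampled node with its shortest-path (SP) distance from the root. The attraction of this design is that walks reach distant nodes without expanding a neighborhood tree of exponential size. In its support, Theorem 4.4 of [1] states that a bounded-degree ball of radius $r$ with $n$ nodes can be reconstructed with $k=\Theta(\max(nr,n^2/r^2))$ and $\ell=\Theta(r)$.

*Our goal is to find the best guarantee of this kind over all samplers that discover the graph by walking on it.* We ask three questions.

- **Q1:** Does any such sampler succeed with polynomially many walks of length $O(r)$?
- **Q2:** How does the necessary number of walks fall as they get longer?
- **Q3:** RWPT uses SP distances only after sampling. What would be gained by using them during sampling?

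We call a sampler *guided* if it sees SP distances to the root, and *blind* otherwise. Let $d$ be the degree bound, put $b=d-1$, and let $n$ bound the size of the graph. For logarithmic radius and polynomial walk length, the answers follow one rule. A single walk covers radius about $\log_b\ell$, and multiplying $k$ by $b$ always buys one more hop. Alternatively, multiplying $k$ by $n/\ell$ buys $\log_b n$ hops for a guided sampler and $\log_b\ell$ hops for a blind one. Up to a factor $n^{o(1)}$, no sampler beats the best combination of these options.

**Table 1.** Optimal worst-case number of walks for $r=4\log_b n$, up to a factor $n^{o(1)}$.

| | $\ell=n^{1/4}$ | $\ell=n^{1/2}$ | $\ell=n^{2/3}$ |
|---|---|---|---|
| Guided | $n^{3}$ | $n^{2}$ | $n^{4/3}$ |
| Blind | $n^{15/4}$ | $n^{7/2}$ | $n^{5/3}$ |

We make three contributions, each for every fixed $d\ge3$.

- We determine the exponent of $k$ for guided samplers when $r=C\log_b n$ and $\ell=n^\alpha$, with constants $0<\alpha<\min(1,C)$.
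- We determine the exponent for blind samplers in the same regime. This is the main technical result. For $\alpha\le1/2$, the sequence length $k\ell$ must be $b^{r}n^{-o(1)}$, essentially the size of the full neighborhood tree. For $\alpha>1/2$ and $C>1$, a new sampler does polynomially better and is optimal.
- We answer Q1 negatively for both kinds of sampler, using trees with $O(r)$ nodes.

## 2 Related work

Apart from [1], two results are closest to ours.

Ito, Koutra, and Wiens [3] show that $O(\log n)$ random depth-first searches cover all edges of a bounded-degree graph. Each search visits every node, so their result concerns $\ell=\Theta(n)$. We treat walks that are polynomially shorter.

Miller and Pelc [4] study an agent that must find a target at distance $D$ within $\ell$ moves, in an unknown graph with $e$ edges. They show that $O(D\log(De/\ell)+\log\log e)$ bits of advice suffice and that $\Omega(D\log(e/\ell))$ can be necessary. A sampler can guess the advice, so advice length plays the role of $\log k$. Their bounds allow unbounded degree. In our regime they are of order $\log^2 n$, whereas $O(\log n)$ bits describe the entire path. We find the leading constant of $\log k$.

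Appendix A discusses other work and credits the techniques we borrow.

## 3 Methodology

This section defines the sampling model and the two samplers that attain our bounds. Let $\mathcal G_n$ be the class of connected simple graphs with maximum degree at most $d$, a root $u$, and distinct node identifiers from $\{1,\dots,n\}$. Write $\psi$ for SP distance and $\mathcal B_{x,r}$ for the subgraph induced by the nodes within distance $r$ of $x$. We use $[b]=\{1,\dots,b\}$ and $x_+=\max(x,0)$.

### 3.1 Local samplers

A *local sampler* knows $n,r,\ell,d$, starts at $u$, and takes at most $\ell$ steps along edges. On visiting a node, it *sees* that node and its neighbors, meaning that it learns their identifiers. Each step may be any randomized function of the history. A *blind* sampler learns nothing else. A *guided* sampler also learns $\psi(u,v)$ for every node $v$ it sees.

Node2vec with any parameters, non-backtracking walks, and truncated depth-first search are all blind samplers.

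### 3.2 Guided sampling: thinned depth-first search

Define a spanning tree of $\mathcal B_{u,r}$ by letting the parent of $v\ne u$ be its neighbor of least identifier at distance $\psi(u,v)-1$ from the root. A guided sampler finds the children of a node in at most $2d$ steps, by moving to each neighbor and back.

Let $h=\lceil\log_b n\rceil$ and choose an integer $0\le a\le h$. Call level $i\ge1$ *wide* if $(i-1)\bmod h<a$, and *thin* otherwise. Keep every tree edge that enters a wide level. Keep each tree edge that enters a thin level independently with probability $1/b$. The sampler explores the root's component depth first, until it finishes or runs out of steps.

### 3.3 Blind sampling: relocation by binary search

A blind sampler has no direct access to this tree. It instead explores a small ball, finds a random path that fails to return to the ball, and searches along that path for a point where returning becomes less likely.

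Choose an integer $a\ge1$ and put

$$w=b^a,\qquad \eta=\frac1{5r},\qquad \Lambda=\lceil4w\ln n\rceil.$$

Let $P$ be the symmetric transition matrix with $P(y,z)=1/d$ for adjacent $y,z$ and $P(y,y)=1-\deg(y)/d$. Given a node set $H$, a *trial* proceeds as follows. If its current node is in $H$, it *succeeds*. Otherwise it tosses a coin and *dies* with probability $1/w$. If it survives, it takes a step of $P$ and repeats.

A *relocation* from node $x$ has three stages.

1. Explore $H=V(\mathcal B_{x,a})$ by traversing all non-backtracking walks of length at most $a$ depth first. Stop if no edge leaves $H$.
2. Choose a uniformly random edge $y_0y_1$ with $y_0\in H$ and $y_1\notin H$. Move to $y_1$ through $H$ and run a trial. Repeat until a trial dies, and let $y_0,y_1,\dots,y_T$ be the path of that attempt.
3. Choose $\theta$ uniformly from $\{\eta,2\eta,\dots,1\}$ and set $(i_-,i_+)=(0,T)$. While $i_+-i_->1$, let $m=\lfloor(i_-+i_+)/2\rfloor$ and run $\lceil\eta^{-2}\ln n\rceil$ fresh trials from $y_m$, retracing each one. Set $i_-=m$ if the fraction of successes exceeds $\theta$, and $i_+=m$ otherwise. Finally, move to $y_{i_-}$.

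The relocation aborts, staying where it is, if Stage 2 as a whole or any one trial in Stage 3 needs more than $\Lambda$ tosses.

The full sampler performs $J$ successive relocations. It then takes $(r-(J+1)a)_+$ uniformly random non-backtracking steps, stopping early at a dead end. Finally, it explores the radius-$a$ ball around its position.

## 4 Theoretical analysis

We show that both samplers have optimal exponents. All proofs are in Appendix B.

**Definition 4.1.** The *record* of a walk lists its visited nodes, their neighbor sets, and the SP distance from $u$ of every node seen. Let $k_{\rm guided}(n,r,\ell)$ be the least $k$ for which some guided sampler and some decoder have the following property. For every $G\in\mathcal G_n$, given the records of $k$ independent walks, the decoder outputs $\mathcal B_{u,r}$ up to rooted isomorphism with probability at least $2/3$. Define $k_{\rm blind}(n,r,\ell)$ likewise for blind samplers.

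The decoder receives SP distances in both cases. For $\lambda>0$, put

$$\kappa_\lambda=\min_{J\in\mathbb Z_{\ge0}}\big\{J(1-\alpha)+(C-\alpha-J\lambda)_+\big\}.\tag{1}$$

**Theorem 4.2.** *Fix $d\ge3$ and constants $0<\alpha<\min(1,C)$. Let $r=\lfloor C\log_b n\rfloor$ and $\ell=\lfloor n^\alpha\rfloor$. As $n\to\infty$,*

$$k_{\rm guided}(n,r,\ell)=n^{\kappa_1+o(1)}\qquad\text{and}\qquad k_{\rm blind}(n,r,\ell)=n^{\kappa_\alpha+o(1)}.$$

Blind samplers have a threshold at $\ell=\sqrt n$. If $\alpha\le1/2$, then $\kappa_\alpha=C-\alpha$, so $k\ell=b^rn^{o(1)}$ even when the graph has far fewer than $b^r$ nodes. If $\alpha>1/2$ and $C>1$, the choice $J=1$ shows that $\kappa_\alpha<C-\alpha$. The cost per hop at large radius is given by

$$\lim_{C\to\infty}\frac{\kappa_1}{C}=1-\alpha,\qquad \lim_{C\to\infty}\frac{\kappa_\alpha}{C}=\min\Big(1,\frac{1-\alpha}{\alpha}\Big).$$

The next theorem concerns the walk length proposed in [1].

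**Theorem 4.3.** *Fix $d\ge3$ and $A\ge1$. For every sufficiently large $r$, there is a rooted tree with maximum degree $d$, depth $r$, and $n=O(r)$ nodes that has the following property. Under uniformly random identifiers, every guided sampler of length at most $Ar$ sees its unique deepest node with probability $2^{-\Omega(r)}$. Consequently, $k_{\rm guided}(n,r,\lfloor Ar\rfloor)\ge2^{\Omega(r)}$.*

Node2vec is invariant under relabeling, so this bound holds for it under every labeling and every choice of its parameters. Hence Theorem 4.4 of [1] is false as stated. Lemma C.4 of that paper applies the coupon collector bound to the leaves of a search tree, but a walk need not reach those leaves with comparable probabilities.

**The meaning of $n$.** In [1], $n$ counts only the nodes of the ball. Both of our lower bounds remain valid under that convention, as does the guided upper bound. The blind upper bound needs $n$ to bound the whole region that the walk may enter, such as the full graph or an extracted ego-graph.

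## 5 Conclusions

We have determined the polynomial tradeoff between the number and the length of independent, locally sampled walks that reconstruct a ball of logarithmic radius in a bounded-degree graph. The time at which SP distances become available matters: giving them to the sampler can save a polynomial factor over giving them only to the decoder.

**Limitations.** The results are worst-case and asymptotic. They make no claim about accuracy on benchmarks, and they do not charge the guided sampler for computing distances. We do not determine the blind exponent when only the ball has bounded size and the surrounding graph is unrestricted.

# Appendix

## A More related work

**Cover times and teams.** Kim et al. [5] relate the expressivity of walk-based networks to cover times, which are at least linear in $n$. Dereniowski et al. [6] explore graphs of depth $D$ in $O(D)$ rounds with $Dn^{1+\varepsilon}$ communicating agents, and Disser et al. [7] give nearly matching lower bounds. Theorem 4.3 shows that independent walks cannot achieve this.

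**The birthday barrier.** A sparse random graph looks like a tree for about $\sqrt n$ queries. This fact underlies lower bounds of Goldreich and Ron [8] and of Alon et al. [9]. The latter also combine breadth-first search with random walks to find paths in expanders. Our blind lower bound must continue past this barrier, where collisions are plentiful, and our upper bound assumes no expansion.

**Borrowed techniques.** Exploring a random subset of children goes back at least to Purdom [10], and the algorithm of [4] explores a subset selected by advice. Chaining hidden exits and counting executions by the times at which the exits are found follows Miller and Pelc [4, 11]. Lemma B.5 adapts that count to prefix queries. We also use the configuration model [12] and standard time-reversal and optional-stopping arguments [13].

## B Proofs for Section 4

Implicit constants may depend on $d$ and on parameters declared fixed.

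### B.1 From hitting probabilities to reconstruction

**Lemma B.1.** *The following hold for either kind of sampler.*

*(a) Suppose a sampler visits each node of $\mathcal B_{u,r}$ with probability at least $\pi$, for every $G\in\mathcal G_n$. Then $\lceil\pi^{-1}\ln(3n)\rceil$ walks suffice.*

*(b) Suppose that for every sampler there are $G\in\mathcal G_n$ and a degree-one node $t\ne u$ of $G$, lying in $\mathcal B_{u,r}$, that is seen with probability at most $\pi$. Then at least $1/(3\pi)$ walks are necessary.*

*Proof.* (a) Some node of the ball is missed with probability at most $n(1-\pi)^k\le1/3$. Otherwise the records determine the ball.

(b) The graph $G-t$ belongs to $\mathcal G_n$ and has the same distances between the remaining nodes. Its ball has one node fewer. With the same coins, a walk produces the same record on both graphs unless it sees $t$. The two distributions of $k$ records therefore have total variation distance at most $k\pi$. Correct decoding on both requires distance at least $1/3$. ∎

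### B.2 Upper bounds

**Lemma B.2.** *If $\ell\ge12(d+1)(r+1)^2b^a$, then for every integer $J\ge0$, the sampler of Section 3.2 visits each node of $\mathcal B_{u,r}$ with probability at least*

$$\tfrac12\,b^{-J(h-a)-(r-a-Jh)_+}.$$

*Proof.* The first $Jh+a$ levels contain $J(h-a)$ thin levels. So the tree path to a given node $t$ is kept with probability at least $b^{-J(h-a)-(r-a-Jh)_+}$. Condition on this event, and let $S$ be the root's component.

Consider a node at level $i+g$ whose last common ancestor with $t$ is at level $i$. It belongs to $S$ with probability $b^{-m}$, where $m$ counts the thin levels among $i+1,\dots,i+g$.

If $g\le h$, then $m\ge g-a$, and there are at most $2b^g$ such nodes for each pair $(i,g)$. If $g>h$, then $m\ge h-a$, and there are at most $n\le b^h$ such nodes in total. Hence

$$\mathbb E|S|\le2(r+1)^2b^a+b^a\le3(r+1)^2b^a.$$

Exploring $S$ takes at most $(2d+2)|S|$ steps. By Markov's inequality, the search finishes with conditional probability at least $1/2$. ∎

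The next lemma is the core of the blind upper bound. The probability of returning to $H$ must drop noticeably across some edge of a shortest path to the target. We show that, with sufficient probability, the path of Stage 2 crosses that edge in a way that binary search detects.

**Lemma B.3.** *Let $n$ be sufficiently large, $1\le a\le r\le n$, and $w=b^a\le n$. A relocation from $x$ takes $O(wr^2\log^3n)$ steps. For each $t$ with $\psi(x,t)\le r$, with probability $\Omega(w/(r^3n))$ it either visits $t$ or ends at a node $y$ with $\psi(y,t)\le\psi(x,t)-a$.*

*Proof.* Stage 1 takes $O(w)$ steps and Stage 2 takes $O(a\Lambda)$. Stage 3 has $O(\log n)$ tests, each costing $O(\Lambda r^2\log n)$ steps including travel. This proves the length bound.

If $t\in H$, it is visited in Stage 1, so assume $t\notin H$. For the analysis, modify every trial so that it dies with probability one at $t$. The death probabilities are now $\delta(t)=1$ and $\delta(z)=1/w$ for all other $z\notin H$. The original and modified procedures can be coupled to agree until $t$ is first visited. It therefore suffices to show that the modified procedure ends at a suitable $y$ with the stated probability. We ignore aborts until the last step.

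*Step 1: a steep edge.* Let $\varphi(z)$ be the probability that a modified trial from $z$ succeeds. Then $\varphi=1$ on $H$ and $\varphi(t)=0$. Take a shortest path $x=v_0,\dots,v_D=t$. Since $v_a\in H$, some $j$ with $a\le j<D$ satisfies

$$\varphi(v_j)-\varphi(v_{j+1})\ge1/r=5\eta.$$

Choose $\theta^*\in\{\eta,2\eta,\dots,1\}$ with $\varphi(v_{j+1})+2\eta\le\theta^*\le\varphi(v_j)-2\eta$, and put

$$U=\{z:\varphi(z)>\theta^*+\eta\},\qquad L=\{z:\varphi(z)<\theta^*-\eta\}.$$

Let $p_U$ be the probability that a trial from $v_j$ succeeds without leaving $U$. Let $p_L$ be the probability that a trial from $v_{j+1}$ dies without leaving $L$.

Along a trial, the value of $\varphi$ at the current node, set to zero after death, is a martingale in $[0,1]$. Trials end almost surely, so optional stopping gives

$$\theta^*+2\eta\le p_U+(1-p_U)(\theta^*+\eta),\qquad \theta^*-2\eta\ge(1-p_L)(\theta^*-\eta).$$

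Thus $p_U\ge\eta$ and $p_L\ge\eta$.

*Step 2: the law of the dying path.* Consider paths $\gamma=(y_0,\dots,y_T)$ with $T\ge1$, where $y_0\in H$ is adjacent to $y_1$ and $y_1,\dots,y_T\notin H$. Define

$$W(\gamma)=\delta(y_T)\prod_{s=1}^{T-1}(1-\delta(y_s))P(y_s,y_{s+1}).$$

The attempts in Stage 2 are independent and identically distributed. Hence that stage returns $\gamma$ with probability $W(\gamma)/F$, where $F=\sum_\gamma W(\gamma)$. Since $P$ is symmetric and $P(y_1,y_0)=1/d$,

$$W(\gamma)\le d\,\delta(y_T)\prod_{s=1}^{T}P(y_s,y_{s-1}).$$

Summed over paths with $y_T=z$, the last product is the probability that the $P$-walk from $z$ ever enters $H$. Therefore

$$F\le d\sum_{z\notin H}\delta(z)\le d(n/w+1)\le2dn/w.\tag{2}$$

*Step 3: a single crossing.* Let $\mathcal E$ be the event that, for some $i$,

$$y_0,\dots,y_i\in U,\qquad (y_i,y_{i+1})=(v_j,v_{j+1}),\qquad y_{i+1},\dots,y_T\in L.$$

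The index $i$ is unique because $U$ and $L$ are disjoint. Since $P(y_i,y_{i+1})=P(y_1,y_0)=1/d$, symmetry gives

$$\prod_{s=1}^{i}(1-\delta(y_s))P(y_s,y_{s+1})=\prod_{s=1}^{i}(1-\delta(y_s))P(y_s,y_{s-1}).$$

The right side is the probability that a trial from $v_j$ follows $y_i,\dots,y_0$ and succeeds. This includes the case $v_j\in H$, where $i=0$. The remaining factor of $W(\gamma)$ is the probability that a trial from $v_{j+1}$ follows $y_{i+1},\dots,y_T$ and dies. Summing over both parts and using (2),

$$\Pr[\mathcal E]=\frac{p_Up_L}{F}\ge\frac{w}{50dr^2n}.$$

*Step 4: finding the crossing.* Stage 2 aborts with probability at most $(1-1/w)^\Lambda\le n^{-4}$. Independently of that stage, $\theta=\theta^*$ with probability $1/(5r)$. Condition on $\theta=\theta^*$ and on any path in $\mathcal E$ obtained without aborting.

By Hoeffding's inequality, each test estimates $\varphi(y_m)$ within $\eta$, except with probability $2n^{-2}$. Each of the $O(r^2\log^2n)$ trials aborts with probability at most $n^{-4}$. So with probability at least $1/2$, all tests finish and are accurate. The search then maintains $i_-\le i<i_+$ and ends at $y_i=v_j$, which satisfies $\psi(v_j,t)\le D-a$. The overall probability is at least

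$$\frac1{10r}\Big(\frac{w}{50dr^2n}-n^{-4}\Big)=\Omega\Big(\frac{w}{r^3n}\Big).\qquad∎$$

**Corollary B.4.** *Under the hypotheses of Lemma B.3, and for fixed $J$, the sampler of Section 3.3 takes $O(wr^2\log^3n)$ steps. It visits each node of $\mathcal B_{u,r}$ with probability*

$$\Omega\Big(\big(w/(r^3n)\big)^J\,b^{-(r-(J+1)a)_+}\Big).$$

*Proof.* Fix a target $t$ and put $s=(r-(J+1)a)_+$. Apply Lemma B.3 successively $J$ times. With probability $\Omega((w/(r^3n))^J)$, the sampler has either visited $t$ or come within distance $s+a$ of it. With probability at least $b^{-s}/2$, its random steps then follow a shortest path toward $t$ until they reach $t$ or run out. In the latter case the final exploration visits $t$. ∎

### B.3 Lower bounds

Both constructions hide a word. Let $j\ge0$ and $g\ge1$, and let $\sigma=\sigma_1\cdots\sigma_j$ consist of blocks $\sigma_i\in[b]^g$. For a word $x$ over $[b]$, let $\mu_\sigma(x)$ be the largest $i\in\{0,\dots,j\}$ such that $\sigma_1\cdots\sigma_i$ is a prefix of $x$.

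**Lemma B.5.** *A deterministic algorithm that accesses $\sigma$ only through at most $m$ adaptive queries to $\mu_\sigma$ has at most $\binom{m+j}{j}\le(m+1)^j$ distinct executions as $\sigma$ varies.*

*Proof.* Let $\tau_i$ be the index of the first query with answer at least $i$, or $m+1$ if there is none. There are at most $\binom{m+j}{j}$ sequences $\tau_1\le\dots\le\tau_j$. We show by induction that the sequence determines every answer.

Suppose the first $s-1$ answers are known, so that query $s$ is known too. If $s=\tau_i$ for some $i$, the answer is the largest such $i$. Otherwise the answer is at most the largest earlier answer $\rho$, taken to be zero if $s=1$. The first $\rho$ blocks of $\sigma$ can be read from an earlier query, and they determine the answer. ∎

Put $e_i=\min(i+1,j)\,g$. The *skeleton* $\mathcal T_\sigma$ is the tree of words $x$ with $|x|\le e_{\mu_\sigma(x)}$. Its root is the empty word, and the parent of a word is obtained by deleting its last letter. It is a chain of $j$ complete $b$-ary trees of height $g$, each attached at one leaf of the previous tree.

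Call $x$ a *terminal of type $i$* if $\mu_\sigma(x)=i$ and $|x|=e_i$. The terminals are exactly the nodes without children. The only terminal of type $j$ is $\sigma$.

In both constructions, identifiers are assigned by a uniformly random injection into $\{1,\dots,n\}$. Equivalently, nodes receive the entries of an independent random permutation in the order in which they are first seen.

#### Guided samplers

Let $h\ge1$ now be a free parameter. Attach a complete $b$-ary tree of height $h$ at $\sigma$. Then attach a new node $t$ to its leaf $\sigma\zeta$, where $\zeta\in[b]^h$. The result has at most $2jb^g+2b^h$ nodes, and $t$ is its unique deepest node, at depth $jg+h+1$. Its rooted isomorphism type does not depend on $\sigma$ or $\zeta$.

**Lemma B.6.** *On this tree with random identifiers, every guided sampler sees $t$ with probability at most*

$$(\ell+1)\binom{\ell+1+j}{j}b^{-jg-h}.$$

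*Proof.* We may take $\sigma$ and $\zeta$ to be uniform. The sampler sees $t$ exactly when the same run on the tree without $t$ visits $\sigma\zeta$.

Fix the sampler's coins and the identifier permutation. A word $x$ has distance $|x|$ from the root, and one query $\mu_\sigma(x)$ tells whether it has children. The run without $t$ can thus be simulated with $\ell+1$ queries. By Lemma B.5, at most $(\ell+1)\binom{\ell+1+j}{j}$ words are visited over all executions. The uniform word $\sigma\zeta\in[b]^{jg+h}$ must be one of them. ∎

#### Blind samplers

In a tree, a wrong turn is exposed as soon as the walk reaches a leaf. We now conceal the leaves inside random graphs. Fix $j$, let $N$ be even, and assume

$$b^g\le\ell\le N/(8b),\qquad 8hb^h\le N,\qquad 2(j+1)N\le n.\tag{3}$$

Choose $\sigma$ uniformly and give each terminal of $\mathcal T_\sigma$ exactly $b$ *stubs* (half-edges). Form $j+1$ gadgets.

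- For $i<j$, gadget $i$ consists of the terminals of type $i$ and $N$ new *bulk* nodes with $d$ stubs each. It has $M_i=dN+b(b^g-1)$ stubs.
- Gadget $j$ consists of $\sigma$, another $N-1$ bulk nodes with $d$ stubs each, and a node $t$ with one stub. It has $M_j=dN$ stubs.

Each $M_i$ is even. Independently in each gadget, join the stubs by a uniform perfect matching. Delete loops, merge parallel edges, and keep the root's component. By (3), this gives a graph in $\mathcal G_n$.

**Lemma B.7.** *With probability at least $b^h/(2dN)$, the node $t$ is within distance $jg+h$ of the root.*

*Proof.* Expose gadget $j$ breadth first. The stubs of $\sigma$ have level 1. In round $i=1,\dots,h-1$, reveal the partners of the unmatched level-$i$ stubs one at a time. If a partner lies on a new bulk node, give that node's other $b$ stubs level $i+1$. Otherwise call the exposure *bad*.

At any time, at most $b^h$ unmatched stubs have a level, and fewer than $b^h$ exposures have occurred. So an exposure is bad with conditional probability at most

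$$\frac{b^h+1}{dN-2b^h}\le\frac{2b^h}{N}\le\frac1{4h}.$$

Let $F_i$ count the unmatched level-$i$ stubs after round $i-1$, so $F_1=b$. Let $Y_i$ count the bad exposures in round $i$. A bad exposure consumes its own stub and at most one other stub with a level. Hence $F_{i+1}\ge b(F_i-2Y_i)$. Since $\mathbb EY_i\le\mathbb EF_i/(4h)$,

$$\mathbb EF_h\ge b^h\big(1-1/(2h)\big)^{h-1}\ge b^h/2.$$

If $t$ is already matched, it is within distance $h$ of $\sigma$. Otherwise its partner has level $h$ with conditional probability at least $F_h/(dN)$. Taking expectations proves the claim. ∎

The next lemma shows that the sampler learns about $\sigma$ only at the rare steps where a collision could occur.

**Lemma B.8.** *Every blind sampler sees $t$ with probability*

$$O\Big(\frac{\ell\,(1+\ell^2/N)^j}{N\,b^{jg}}\Big).$$

*Proof.* We reveal the matchings as the sampler walks, and simulate this process with few queries to $\mu_\sigma$.

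*Step 1: names and slots.* Skeleton nodes are named by their words. Every named node $x$ has $b$ *slots*, denoted by the words $x1,\dots,xb$. The slots of a terminal are its stubs. The slots of any other skeleton node are the edges to its children.

When a slot $z$ is matched to a stub of an unnamed bulk node, that node receives the name $z$. The matched stub is its *entry stub*, and its other $b$ stubs become its slots. Thus the neighbors of a named node are its parent word, if any, and the far ends of its slots, ignoring loops.

When the sampler visits a node, we resolve each of its unresolved slots $z$. There are three possible outcomes:

- *child*: the slot leads to the node named $z$;
- the slot is matched to another slot, which is then resolved as well;
- the slot is matched to $t$, and we stop.

At most $Q=b(\ell+1)$ resolutions occur.

For any word $x$, the values $|x|$ and $\mu_\sigma(x)$ tell whether it is in the skeleton and whether it is a terminal. A named bulk node $x$ lies in gadget $\mu_\sigma(x)$. A slot $z$ is a stub exactly when the word $z$ is outside the skeleton, and it then lies in gadget $\mu_\sigma(z)$.

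*Step 2: the simulator.* Put $\varepsilon=(Q+b^g+1)/N$. By (3), $\varepsilon\le3b\ell/N\le1/2$. The simulator has a sequence of independent uniform *tickets* in $[0,1)$. A ticket is *low* if it is less than $\varepsilon$, and *high* otherwise.

The simulator keeps the set $S$ of words for which it has answered *child*. This set contains every named bulk node, and its other members are skeleton nodes. To resolve a slot $z$, the simulator draws a ticket $\xi$ and applies these rules in order.

1. If $\xi$ is high, answer *child* without making a query.
2. Query $i=\mu_\sigma(z)$. If $z$ is in the skeleton, answer *child*.
3. Read $\sigma_1\cdots\sigma_i$ from $z$. Let $S'$ be the union of $S$ with all words of length $e_i$ having this prefix. The *candidates* are the pairs $(x,c)\in S'\times\{0,\dots,b\}$, together with the stub of $t$ if $i=j$. Here $(x,0)$ stands for the entry stub of $x$, and $(x,c)$ with $c\ge1$ stands for the slot $xc$. List the candidates in a fixed order, and let $\xi$ select the $m$th one if $\xi\in[(m-1)/M_i,\,m/M_i)$.
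4. If no candidate is selected, or the selected pair is not a stub of gadget $i$, answer *child*. One query $\mu_\sigma(x)$ decides the latter condition.
5. If the selected stub is $z$ itself or is already matched, start again with a new ticket. Otherwise match $z$ to it.

We check that this produces the correct law for every $\sigma$. A skeleton edge always receives the answer *child*. Now let $z$ be a stub of gadget $i$. There are at most $d(Q+b^g)+1\le\varepsilon M_i$ candidates, so all their intervals lie in $[0,\varepsilon)$. Every stub of gadget $i$ that belongs to a terminal, to a named bulk node, or to $t$ occurs exactly once among them.

Each ticket therefore selects each such stub with probability exactly $1/M_i$. It yields *child* with the remaining probability, which is the fraction of the gadget's stubs that lie on unnamed bulk nodes. Rule 5 is then rejection sampling of a uniform unmatched partner, as required.

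*Step 3: counting executions.* Let $Z$ be the number of low tickets before the $Q$th high ticket in the sequence. Each high ticket completes a resolution, so the simulator makes at most $2Z$ queries. The variable $Z$ depends only on the tickets.

Let $X$ count the resolutions of stubs in gadget $j$. These slots have $\sigma$ as a prefix. Fix the tickets, the sampler's coins, and the identifier permutation. By Lemma B.5, there are at most $(2Z+1)^j$ executions. Each performs at most $Q$ resolutions, and each slot has at most one prefix of length $jg$. Summing $X$ over all $\sigma$ thus gives at most $Q(2Z+1)^j$. Consequently,

$$\mathbb EX\le Q\,b^{-jg}\,\mathbb E(2Z+1)^j.$$

The variable $Z$ is negative binomial, with $m$th factorial moment

$$Q(Q+1)\cdots(Q+m-1)\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^m\le m!\,(2\varepsilon Q)^m.$$

For fixed $j$, it follows that $\mathbb E(2Z+1)^j=O((1+\varepsilon Q)^j)=O((1+\ell^2/N)^j)$.

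Finally, given $\sigma$ and the past, each resolution in gadget $j$ finds $t$ with probability at most $1/(dN-2Q)\le1/N$. So $t$ is seen with probability at most $\mathbb EX/N$. ∎

**Corollary B.9.** *For fixed $j$, if (3) holds and $r\ge jg+h$, then*

$$k_{\rm blind}(n,r,\ell)=\Omega\Big(\frac{b^{jg+h}}{\ell\,(1+\ell^2/N)^j}\Big).$$

*Proof.* Divide the bound of Lemma B.8 by that of Lemma B.7. Conditioned on $t\in\mathcal B_{u,r}$, the sampler sees $t$ with probability $O(\ell(1+\ell^2/N)^jb^{-jg-h})$. Some labeled graph in this event satisfies the same bound, and $t$ has degree one in it. Apply Lemma B.1(b). ∎

### B.4 Proof of Theorem 4.2

Let $\lambda=1$ in the guided case and $\lambda=\alpha$ in the blind case.

*Upper bounds.* Fix $J$ attaining the minimum in (1). Take $a$ as large as the length bound in Lemma B.2 or Corollary B.4 permits. Since $r=O(\log n)$, we have $b^a=n^{\alpha-o(1)}$. Each node of the ball is then visited with probability at least

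$$n^{-J(1-\alpha)-(C-\alpha-J\lambda)_+-o(1)}.$$

Lemma B.1(a) gives $k\le n^{\kappa_\lambda+o(1)}$.

*Lower bounds.* Fix $j\ge0$, with $j=0$ if $C\le1$. Let $N$ be the largest even integer at most $n/(2j+2)$. Let $h_0$ be the largest integer with $8h_0b^{h_0}\le N$, so that $h_0=(1-o(1))\log_b n$. Set

$$h=\min(r-1,h_0),\qquad g=\min\big(\lfloor\lambda h_0\rfloor,\ \lfloor(r-1-h)/j\rfloor\big),$$

taking $g=1$ if $j=0$. For large $n$, we have $g,h\ge1$ and $jg+h+1\le r$. Moreover,

$$b^{jg+h}=n^{\min(C,\,1+j\lambda)-o(1)}.$$

When $\lambda=1$, the tree of Lemma B.6 has at most $n$ nodes. When $\lambda=\alpha$, conditions (3) hold. Lemmas B.6 and B.1(b) in the first case, and Corollary B.9 in the second, give $k\ge n^{\beta_j-o(1)}$, where

$$\beta_j=\min(C,1+j\lambda)-\alpha-j(\lambda+\alpha-1)_+.$$

It remains to choose $j$ with $\beta_j\ge\kappa_\lambda$. Taking $J=0$ in (1) shows that $\kappa_\lambda\le C-\alpha$. There are three cases.

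- If $C\le1$, then $\beta_0=C-\alpha$.
- If $C>1$ and $\lambda\le1-\alpha$, then $\beta_j=C-\alpha$ for any $j\ge(C-1)/\lambda$.
- If $C>1$ and $\lambda>1-\alpha$, write $C-\alpha=j\lambda+x$ with $0\le x<\lambda$. Then $\beta_j=j(1-\alpha)+\min(x,1-\alpha)$. This is the smaller of the terms $J=j$ and $J=j+1$ in (1).

In every case $\beta_j\ge\kappa_\lambda$. ∎

### B.5 Proof of Theorem 4.3

Choose a constant $g\ge2$ with $b^g\ge4\mathrm eAg$. Put $j=\lfloor(r-2)/g\rfloor$ and $h=r-1-jg$, so that $1\le h\le g$. The tree of Lemma B.6 then has depth $r$ and $O(r)$ nodes.

For large $r$ and $\ell\le Ar$, we have $\ell+1+j\le2Agj$, and hence $\binom{\ell+1+j}{j}\le(2\mathrm eAg)^j$. By Lemma B.6, the deepest node is seen with probability at most

$$(Ar+1)\Big(\frac{2\mathrm eAg}{b^g}\Big)^j\le(Ar+1)\,2^{-j}=2^{-\Omega(r)}.$$

Lemma B.1(b) gives the bound on $k_{\rm guided}$. ∎
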